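# Minimum-energy stochastic differential games with a shared almost-sure constraint: the equilibrium costs that survive vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge2$ players who steer a common diffusion, pay quadratic costs for their own effort, and must keep the path in a given set with probability one. The controls and the noise enter through the same channel, and strategies may depend on the observed history. When effort is the only cost, we determine the small-noise limit of the entire set of generalized Nash equilibrium costs. If the weighted cost of a single player acting alone tends to $I\in(0,\infty)$, the limit consists of the weighted cost vectors $v\ge 0$ with
$$\min_{\kappa\ge0}\Big\{\sum_{i=1}^N\sqrt{v_i+\kappa^2}-(N-1)\kappa\Big\}\ge\sqrt I .$$
The dynamics, the dimension and the constraint enter only through $I$. For the same costs and a chance constraint, we find in closed form all equilibria that satisfy a regularity condition. As the tolerated risk vanishes, they recover only a hypersurface of this set. An energy storage example illustrates the results.

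## I. Introduction

Shared constraints arise whenever several decision makers are jointly responsible for one system, such as generators that must maintain a common reserve. Such games usually have a continuum of generalized Nash equilibria (GNE), which differ in who pays for the constraint [1], [2]. Selecting among them is an active subject [3], [4]. Two classical devices are to soften the constraint [5], [6] and to add a small noise, which removes the informational nonuniqueness of unconstrained dynamic games [7].

Feedback equilibria of deterministic constrained games are studied in [8], [9]. Mohapatra and Reddy [10] treat stochastic linear-quadratic games with constraints on expected values. They obtain equilibria from multipliers by completion of squares, and they name constraints on realized values and continuous time as the next problems. For one controller, almost-sure constraints in continuous time are well understood [11], [12]. For several players, sets of equilibrium payoffs have been described through differential equations or set-valued dynamic programming [13], [14], and feedback is known to affect free riding [15], [16]. We know of no explicit description of the equilibrium set under a shared almost-sure constraint.

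This paper gives such a description, for small noise, when effort is the only cost and all inputs share one channel with the noise. Noise does not restore uniqueness. It removes every efficient way of sharing the effort among two or more players, and it leaves a full-dimensional, unbounded set with an explicit boundary. The lower bound behind this result holds at every noise level and allows nonnegative state costs. We then relax the constraint to one in expectation, in the spirit of [10], and find all regular equilibria (Definition 2) from multipliers. Their limits are Pareto dominated within the limit set, unless all contributing players bear equal weighted costs.

The proof borrows several ideas. Exponentials of linear combinations of values are a standard source of bounds for quadratic systems [17], [18]. Our explicit solutions run a martingale along a geodesic, a link with backward equations that is developed in [19]. Joining these solutions is a form of self-generation [20], close to the splitting in [21]. Their asymptotics are found by a touching argument in the style of [22].

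Section II describes the game, and Section III characterizes its equilibrium costs. Section IV treats chance constraints and penalties. Section V gives an example, and Section VI concludes.

*Notation.* A prime denotes transposition, and $\mathbf 1$ is the vector of ones. Exponentials, logarithms and quotients of vectors are taken componentwise. We write $\max V$ and $\min V$ for the extreme coordinates of $V$, $\mathcal E$ for the stochastic exponential, and $H(\cdot|\cdot)$ for relative entropy. Time integrals without limits run over $[0,T]$.

## II. Preliminaries

Let $\mathsf N=\{1,\dots,N\}$. Player $i\in\mathsf N$ chooses $u^i_t\in\mathbb R^k$. The finite-dimensional state starts at a given point and follows
$$dx_t=f(t,x_t)\,dt+g(t,x_t)\Big(\sum_{i\in\mathsf N}b_iu^i_t\,dt+\sigma\,dw_t\Big),\tag{1a}$$
where $w$ is a $k$-dimensional Brownian motion. For a Borel set $G$ of paths, the players share the constraint
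$$P(x\in G)=1.\tag{1b}$$
Player $i$ minimizes
$$J_i=\mathbb E\Big[C_i(x)+\frac{r_i}{2}\int|u^i_t|^2dt\Big].\tag{1c}$$
We call (1) a *minimum-energy game* if all $C_i$ vanish.

We use the weak formulation. Let $y$ be the canonical process under $k$-dimensional Wiener measure $W$, with completed filtration $(\mathcal F_t)$. Let $x$ solve $dx=f\,dt+\sigma g\,dy$. We also write $G$ for the event $\{x\in G\}$. Thus $h:=W(G)$ is the probability that the constraint holds when nobody acts.

**Assumption 1.**

(i) The maps $f,g$ are measurable, and are Lipschitz with linear growth in $x$, uniformly in $t$.

(ii) The scalars satisfy $b_i\ne0$, $r_i>0$ and $\sigma>0$. Each $C_i$ is measurable, finite and nonnegative.

(iii) $0<h<1$.

Put $\rho_i=r_i/b_i^2$ and normalize by
$$\alpha^i=\frac{b_iu^i}{\sigma},\quad \alpha=\sum_i\alpha^i,\quad c_i=\frac{C_i}{\rho_i\sigma^2},\quad V_i=\frac{J_i}{\rho_i\sigma^2}=\mathbb E\Big[c_i+\tfrac12\int|\alpha^i|^2dt\Big].$$
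A strategy $\alpha^i$ is a progressively measurable process. If $g$ has full column rank, this means a function of the state history. A profile is *admissible* if there is a law $P\ll W$ under which $\int|\alpha|^2dt<\infty$ a.s. and $w_t=y_t-\int_0^t\alpha\,ds$ is a Brownian motion. It is *feasible* if also $P(G)=1$. Costs are computed under $P$.

We use four standard facts; see [23, Ch. III], [24] and [25].

- **(F1)** The law $P$ is unique. Its density process $D$ is continuous and equals $\mathcal E(\int\alpha'dy)$ until it reaches zero.
- **(F2)** Every $P$-local martingale is a constant plus a stochastic integral with respect to $w$.
- **(F3)** Let $P_0\sim W$ have total drift $\alpha_0$. Every $Q\ll W$ is the law for some total drift $\alpha_0+\beta$, and $H(Q|P_0)=\frac12\mathbb E_Q\int|\beta|^2dt$.
- **(F4)** Suppose $\int_0^\cdot\zeta'dy$ is bounded and $|\beta|\le K|\zeta|$ for a constant $K$. Then $\int_0^\cdot\beta'dy$ is a BMO martingale, so its stochastic exponential is a positive martingale.

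**Definition 1.** A feasible profile with finite costs is a GNE if no player can lower her cost by a unilateral change of strategy that keeps the profile feasible.

**Remark 1.** Consider a minimum-energy game. By (F3), a single player pays at least $\log(1/h)$, with equality for $P=W(\cdot|G)$. The triangle inequality then shows that every feasible profile satisfies
$$\sum_i\sqrt{V_i}\ge\sqrt{\log(1/h)}.\tag{2}$$
Equality holds when the single player's control is divided in fixed proportions. For $\sigma=0$, the same triangle inequality shows that every such division of an optimal open-loop control is a GNE. So, without noise, all these efficient divisions are equilibria.

## III. Main result

For $v\in\mathbb R^N_+$ define
$$\Gamma(v)=\Big(\min_{\kappa\ge0}\Big\{\sum_i\sqrt{v_i+\kappa^2}-(N-1)\kappa\Big\}\Big)^2.\tag{3}$$
This function is continuous, nondecreasing and homogeneous of degree one. Deleting a zero coordinate, and lowering $N$ accordingly, does not change it. Moreover,
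$$\max v\le\Gamma(v)\le\Big(\sum_i\sqrt{v_i}\Big)^2.$$
The second inequality is strict when two coordinates are positive, because the expression in braces then has negative derivative at $\kappa=0$.

**Theorem 1.** *Let Assumption 1 hold and let $N\ge2$.*

*(i) Let $V$ be the normalized cost vector of a GNE. If $a\in(0,\infty)^N$ satisfies*
$$\sum_i\frac1{a_i}-\frac{(N-1)^2}{\sum_ia_i}=1,\tag{4}$$
*then $a'V\ge-\log\mathbb E_W[1_Ge^{-a'c}]$. In particular, $\Gamma(V)\ge\log(1/h)$.*

*(ii) There is a constant $R=R(N)$, and for each $\delta>0$ a constant $\bar h=\bar h(N,\delta)>0$, with the following property. In every minimum-energy game with $h<\bar h$, each $V$ with*
$$\min V\ge R,\qquad \Gamma(V)\ge(1+\delta)\log(1/h)$$
*is the normalized cost vector of a GNE whose law is equivalent to $W(\cdot|G)$.*

*(iii) In a minimum-energy game, suppose that $\sigma^2\log(1/h)\to I\in(0,\infty)$ as $\sigma\to0$. Then the sets of GNE cost vectors converge to*
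$$\mathsf C=\{J\in\mathbb R_+^N:\ \Gamma(J/\rho)\ge I\}.\tag{5}$$
*That is, every limit point of GNE cost vectors lies in $\mathsf C$, and every point of $\mathsf C$ is a limit of GNE cost vectors.*

*Proof.* Steps 1–3 prove (i). Steps 4 and 5 construct equilibria, and Steps 6–8 find the costs that they reach.

**Step 1 – (Completion of squares):** For scalars or vectors $z_1,\dots,z_N$, put $p=\sum_ia_iz_i$ and
$$\mathsf Q_a(z)=|p|^2-2p'\sum_iz_i+\sum_ia_i|z_i|^2 .$$
Suppose (4) holds. Let $\nu=(N-1)/\sum_ja_j$ and $\omega_i=1/a_i-\nu$. Then $\sum_ia_i\omega_iz_i=\sum_iz_i-\nu p$ and $\sum_ia_i\omega_i^2=1-2\nu$. Therefore
$$\mathsf Q_a(z)=\sum_ia_i|z_i-\omega_ip|^2.\tag{6}$$

Next let $v\in(0,\infty)^N$. The minimizer $\kappa$ in (3) is unique and positive, and it depends smoothly on $v$. With $\ell_i=\sqrt{v_i+\kappa^2}$, it satisfies $\sum_i\kappa/\ell_i=N-1$. The gradient $a=\nabla\Gamma(v)$ is given by $a_i=\sqrt\Gamma/\ell_i$. Hence
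$$\sum_ia_i=\frac{(N-1)\sqrt\Gamma}{\kappa},\qquad \sum_i\frac1{a_i}=1+\frac{(N-1)\kappa}{\sqrt\Gamma},$$
so $a$ satisfies (4). By homogeneity, $a'v=\Gamma(v)$.

For $z_i=\ell_i-\kappa$ we compute
$$a'z=\sqrt\Gamma,\qquad\sum_iz_i=\sqrt\Gamma-\kappa,\qquad\sum_ia_iz_i^2=\Gamma-2\kappa\sqrt\Gamma.$$
It follows that, for every real $\theta$,
$$\mathsf Q_{\theta\nabla\Gamma(v)}(z)=\theta(\theta-1)\Gamma(v).\tag{7}$$
Identity (7) also holds for one player, with $\Gamma(v)=v$ and $z=\sqrt v$.

**Step 2 – (First-order condition):** Fix a GNE with law $P$. Let $\xi=c_i+\frac12\int|\alpha^i|^2dt$. By (F2), $\mathbb E_P[\xi|\mathcal F_t]=V_i+\int_0^tZ'dw$ for some $Z$.

Let $\eta=(Z+\alpha^i)1_{\{|Z+\alpha^i|\le n\}}$ until $\int_0^t|Z|^2ds$ or $|\int_0^t\eta'dw|$ reaches $n$, and let $\eta=0$ afterwards. The deviation $\alpha^i+\epsilon\eta$ has law $\mathcal E(\epsilon\int\eta'dw)P$, so it is feasible. This density and its derivative in $\epsilon$ are bounded for $|\epsilon|\le1$. Differentiating the cost at $\epsilon=0$ gives
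$$0=\mathbb E_P\Big[\xi\int\eta'dw+\int\eta'\alpha^idt\Big]=\mathbb E_P\int\eta'(Z+\alpha^i)\,dt .$$
Letting $n\to\infty$ yields $Z=-\alpha^i$.

The process $Y^i_t=\mathbb E_P[c_i+\frac12\int_t^T|\alpha^i|^2ds\,|\,\mathcal F_t]$ is nonnegative, starts at $V_i$ and ends at $c_i$. We have shown that it satisfies
$$dY^i=-\alpha^{i\prime}dw-\tfrac12|\alpha^i|^2dt=-\alpha^{i\prime}dy+\big(\alpha^{i\prime}\alpha-\tfrac12|\alpha^i|^2\big)dt.\tag{8}$$

**Step 3 – (The lower bound):** Let $\tau_n=\inf\{t:D_t\le1/n\}\wedge T$ and $\tau=\lim_n\tau_n$. The laws $P$ and $W$ are equivalent on $\mathcal F_{\tau_n}$. So $Y\ge0$ and (8) hold under $W$ up to each $\tau_n$.

Fix $\lambda>1$. Put $U=\exp(-\lambda a'Y)\in(0,1]$ and $p=\sum_ia_i\alpha^i$. Itô's formula gives
$$\frac{dU}{U}=\lambda p'dy+\frac\lambda2\Big(\mathsf Q_a(\alpha^1,\dots,\alpha^N)+(\lambda-1)|p|^2\Big)dt .$$
By (6), the quadratic form in parentheses is positive definite. Thus $U$, stopped at $\tau_n$, is a bounded $W$-submartingale. Its increasing part has expectation at most one. Consequently, $W$-a.s., $U_t$ converges as $t\uparrow\tau$ and $\int_0^\tau U|\alpha|^2dt<\infty$.

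On $\{D_T=0\}$, (F1) gives $\int_0^\tau|\alpha|^2dt=\infty$, so the limit of $U$ is zero. On $\{D_T>0\}$, we have $W$-a.s. that $\tau_n=T$ for large $n$, that $G$ occurs, and that $Y_T=c$. Therefore
$$e^{-\lambda a'V}\le\lim_n\mathbb E_WU_{\tau_n}\le\mathbb E_W[1_Ge^{-\lambda a'c}].$$
Letting $\lambda\downarrow1$ proves the first claim in (i). For the second, take $a=\nabla\Gamma(V+\epsilon\mathbf 1)$. Since $c\ge0$, we get $\log(1/h)\le a'V\le\Gamma(V+\epsilon\mathbf 1)$. Now let $\epsilon\downarrow0$.

**Step 4 – (Arcs and trees):** For the rest of the proof, $c=0$. Given $V^0,V^1\in\mathbb R^N_+$, put
$$M(q)=(1-q)e^{V^0}+qe^{V^1},\qquad s(q)=\int_0^q\prod_jM_j(r)^{-2}dr.\tag{9}$$
The *arc* from $V^0$ to $V^1$ is the curve $\gamma=\log M$, $0\le q\le1$. We parametrize it by $s$, or by a nonconstant affine function of $s$. In such a parameter, $\dot q$ is proportional to $\prod_jM_j^2$, and $\dot\gamma_i$ is a constant multiple of $\dot q/M_i$. Hence
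$$\ddot\gamma_i=\dot\gamma_i\Big(2\sum_j\dot\gamma_j-\dot\gamma_i\Big).\tag{10}$$

For $V\ne0$, the *ray* through $V$ is the arc from $0$ to $V$, continued to all $q\ge0$. We parametrize it by $1-s(q)/s(\infty)\in(0,1]$. It equals $0$ at parameter $1$, and its largest coordinate tends to infinity as the parameter tends to $0$. It passes through $V$ at the parameter
$$\varphi(V)=\frac{\int_1^\infty\prod_j(1+qd_j)^{-2}dq}{\int_0^\infty\prod_j(1+qd_j)^{-2}dq},\qquad d=e^V-\mathbf 1.\tag{11}$$
Raising $V_i$ multiplies the integrand by a strictly decreasing function of $q$. So $\varphi$ is strictly decreasing in each coordinate. Its values on the axes and on the diagonal then give
$$e^{-(2N-1)\max V}\le\varphi(V)\le e^{-\max V}.\tag{12}$$

Let $\mathsf S\subset(0,1)\times(\mathbb R_+^N\setminus\{0\})$ be the smallest set with the following two properties.

- It contains $(\varphi(V),V)$ for every $V\ne0$.
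- Suppose it contains $(h^0,V^0)$ and $(h^1,V^1)$ with $h^0\ne h^1$. Then it contains the graph of the arc $\gamma$ with $\gamma(h^0)=V^0$ and $\gamma(h^1)=V^1$.

Each point of $\mathsf S$ is the root of a finite binary tree. The inner nodes of this tree carry arcs, and its leaves carry rays.

**Step 5 – (Verification of the GNE):** We show that if $(h,V)\in\mathsf S$ and $W(G)=h$, then $V$ is the cost vector of a GNE.

Write $h_t=W(G|\mathcal F_t)=h+\int_0^t\zeta'dy$. Start at the root. At a node with curve $\gamma$, set
$$Y_t=\gamma(h_t),\qquad\alpha^i_t=-\dot\gamma_i(h_t)\zeta_t.\tag{13}$$
At an inner node, use (13) until $h_t$ reaches $h^0$ or $h^1$, and then pass to the corresponding child. This happens before $T$, because $h_t$ is continuous and $h_T\in\{0,1\}$. At a leaf, use (13) while $h_t>0$, and set all controls to zero afterwards.

While $h_t>0$, the process $Y$ is continuous and nonnegative. By (10) and Itô's formula, it satisfies (8). Also $Y_0=V$, and $Y_T=0$ on $G$.

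*Feasibility.* Now let $\tau_n=\inf\{t:h_t\le1/n\}\wedge T$. The events $\{\tau_n=T\}$ increase to $G$. Up to $\tau_n$ we have $|\alpha^i|\le K_n|\zeta|$ for a constant $K_n$. By (F4), the measures $P_n=\mathcal E(\int\alpha'dy)_{\tau_n}W$ are consistent probability laws.

By (8), each $e^{Y^i}$, stopped at $\tau_n$, is a positive $P_n$-local martingale. For large $n$, the level $1/n$ can be reached only on one of the finitely many rays. So $\sum_ie^{Y^i_{\tau_n}}\ge L_n$ on $\{\tau_n<T\}$, for constants $L_n\to\infty$. Hence
$$P_n(\tau_n<T)\le L_n^{-1}\sum_ie^{V_i}\to0.$$
It follows that $P=1_G\,\mathcal E(\int\alpha'dy)_T\,W$ is a probability law that agrees with $P_n$ on $\mathcal F_{\tau_n}$. The profile is therefore feasible, and $P\sim W(\cdot|G)$.

*Optimality.* Under $P$, the process $Y^i_t+\frac12\int_0^t|\alpha^i|^2ds$ is a nonnegative local martingale. So player $i$ pays at most $V_i$.

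Let $\beta$ be any strategy of player $i$ that keeps the profile feasible, with law $Q$ and Brownian motion $\tilde w$. By (8),
$$dY^i=-\alpha^{i\prime}d\tilde w+\big(\tfrac12|\alpha^i|^2-\alpha^{i\prime}\beta\big)dt.$$
The function $F_\epsilon(r)=-\log(e^{-r}+\epsilon)$ is bounded on $\mathbb R_+$. With $\chi=e^{-Y^i}/(e^{-Y^i}+\epsilon)$, Itô's formula gives
$$dF_\epsilon(Y^i)=-\chi\alpha^{i\prime}d\tilde w+\tfrac12\big(|\beta-\chi\alpha^i|^2-|\beta|^2\big)dt.$$
Since $Q(G)=1$, we have $Y^i_T=0$ a.s. Localization and bounded convergence yield
$$\tfrac12\mathbb E_Q\int|\beta|^2dt\ge F_\epsilon(V_i)-F_\epsilon(0).$$
The right side tends to $V_i$ as $\epsilon\downarrow0$. Thus the profile is a GNE with cost vector $V$.

**Step 6 – (The two envelopes):** For $V\ne0$, let $\varphi_-(V)$ and $\varphi_+(V)$ be the infimum and supremum of the section $\{h:(h,V)\in\mathsf S\}$. Constant arcs show that this section is an interval. It contains $\varphi(V)$. Step 5 and part (i), applied to events of arbitrary probability, give $\varphi_-\ge e^{-\Gamma}>0$.

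Let $V$ be the point $q$ of the arc from $V^0$ to $V^1$, and put $\pi=s(q)/s(1)$. Suppose $\varphi(V^0)\neq\varphi(V^1)$. Then we can choose distinct points $h^0,h^1$ of the two sections, arbitrarily close to their infima or to their suprema. Hence
$$\begin{aligned}\varphi_-(V)&\le(1-\pi)\varphi_-(V^0)+\pi\varphi_-(V^1),\\ \varphi_+(V)&\ge(1-\pi)\varphi_+(V^0)+\pi\varphi_+(V^1).\end{aligned}\tag{14}$$

In particular, (14) holds when $V^0$ and $V^1$ differ in exactly one coordinate $i$. On such an arc, $s$ is affine in $e^{-V_i}$. So $\varphi_-$ is separately convex, and $\varphi_+$ is separately concave, in the variables $e^{-V_i}$.

Fix a nonempty set $\mathsf A\subset\mathsf N$ and freeze the coordinates outside $\mathsf A$. Both envelopes are bounded, so they are locally Lipschitz where the coordinates in $\mathsf A$ are positive. By perturbing an endpoint, we see that (14) holds for every arc in this region. Along each such arc, $\varphi_-$ is convex and $\varphi_+$ is concave in $s$.

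**Step 7 – (The lower envelope):** Put $F=-\log\varphi_-$. We claim that
$$\theta:=\liminf_{|V|\to\infty}F(V)/\Gamma(V)\ge1.\tag{15}$$
By (12), $F(V)\ge\max V\ge\Gamma(V)/N^2$, so $\theta>0$.

Suppose $\theta<1$. Choose $V^n$ with
$$\lambda_n=|V^n|\to\infty,\qquad V^n/\lambda_n\to v,\qquad F(V^n)/\Gamma(V^n)\to\theta.$$
Let $\mathsf A$ be the support of $v$, and regard $v$ as a point of $(0,\infty)^{\mathsf A}$. Take a closed ball $B\subset(0,\infty)^{\mathsf A}$ centered at $v$. For $r\in B$, let $V^n(r)$ equal $\lambda_nr$ on $\mathsf A$ and $V^n$ elsewhere. Define
$$\Psi(r)=\theta\Gamma(r)-|r-v|^2,\qquad f_n(r)=\lambda_n^{-1}F(V^n(r))-\Psi(r).$$

Each $f_n$ is continuous by Step 6. The definition of $\theta$ and the monotonicity of $\Gamma$ give $f_n(r)\ge|r-v|^2-o(1)$, uniformly on $B$. Also $f_n(V^n_{\mathsf A}/\lambda_n)\to0$. Thus minimizers $r_n$ of $f_n$ converge to $v$.

The function $\varphi_-(V^n(r))$ is therefore touched from above at $r_n$ by a positive multiple of $e^{-\lambda_n\Psi(r)}$. Let $z$ be the vector in (7) for the players in $\mathsf A$, extended by zeros. Take a short arc through $V^n(r_n)$ with velocity $z$. Since $\varphi_-$ is convex along this arc, the touching function has nonnegative second derivative along it at that point. By (10), this says that
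$$\mathsf Q_{\nabla\Psi(r_n)}(z)-\lambda_n^{-1}z'\nabla^2\Psi(r_n)z\ge0.$$
In the limit, $\mathsf Q_{\theta\nabla\Gamma(v)}(z)\ge0$. As $0<\theta<1$, this contradicts (7), and (15) follows.

**Step 8 – (The upper envelope):** We claim that there is $R=R(N)\ge3$ such that
$$\varphi_+(V)\ge\tfrac12e^{-(2N-1)(R+2)}\quad\text{whenever }\min V\ge R.\tag{16}$$
Let $V_i$ be a largest coordinate and let $V_j$, $j\ne i$, be a smallest one. Keep the other coordinates fixed and consider the arc
$$M_i=e^{V_i}(1-t),\qquad M_j=e^{V_j}(1+t),\qquad -1+e^{1-V_j}\le t\le\tfrac12 .$$
Here $ds$ is proportional to $(1-t^2)^{-2}dt$. In this measure, the part $t\ge0$ has length less than $1$. The part $t\le0$ has length at least $(e^{V_j-1}-1)/4$. Therefore (14) gives
$$\varphi_+(V)\ge(1-4e^{1-\min V})\,\varphi_+(\tilde V),\tag{17}$$
where $\tilde V$ is obtained by lowering $V_i$ by $\log2$ and raising $V_j$ by $\log\frac32$.

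Repeat this move while $\max V>R+2$. All coordinates stay at least $R$. Their sum falls by $\log\frac43$ at each move, so the procedure stops. It has at most two phases.

- While $\max V-\min V\ge2$, the minimum does not decrease, and it rises by at least $\log\frac32$ in every $N$ moves.
- Once $\max V-\min V<2$, this remains true, because the new spread is at most the larger of the old spread and $\log3$. The minimum is then within $2$ of the average, which falls by $N^{-1}\log\frac43$ at each move.

Summing two geometric series, the total of $e^{-\min V}$ over all moves is at most $K_Ne^{-R}$, where $K_N$ depends only on $N$. Choose $R$ with $4eK_Ne^{-R}\le\frac12$. The product of the factors in (17) is then at least $\frac12$. At the final point, $\varphi_+\ge\varphi\ge e^{-(2N-1)(R+2)}$ by (12). This proves (16).

We can now finish the proof. For small $h$, the hypotheses in (ii) force $|V|$ to be large. So (15) and (16) give $\varphi_-(V)<h<\varphi_+(V)$. Hence $(h,V)\in\mathsf S$, and Step 5 proves (ii). The set $\mathsf S$ depends only on $N$, so $\bar h$ depends only on $N$ and $\delta$.

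For (iii), all limit points lie in $\mathsf C$ by (i). By (ii), every $J\in(0,\infty)^N$ with $\Gamma(J/\rho)>I$ is a GNE cost vector for all small $\sigma$. Such points are dense in $\mathsf C$. ∎

**Remark 2.** In a minimum-energy game, take $a_i=(2N-1)/N$ in part (i). This gives
$$\sum_iV_i\ge\frac N{2N-1}\log(1/h).$$
The diagonal ray attains this bound for every $h$. By (2), the cooperative minimum is $\frac1N\log(1/h)$. So the price of stability for the sum of normalized costs is exactly $N^2/(2N-1)$, at every positive noise level.

**Remark 3.** Part (ii) puts no upper bound on $V$. The price of anarchy is thus infinite once $h$ is below a constant that depends only on $N$, although no player has any preference over the state. The arcs of Step 8 explain this, since two players push against each other along them. These equilibria do not rest on threats at feasible histories of probability zero, because $P\sim W(\cdot|G)$.

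## IV. Solvability of the relaxed games

We now replace (1b) by a penalty, or by the constraint in expectation
$$\mathbb E[1_{G^c}]\le\epsilon,\qquad0<\epsilon<1-h.\tag{18}$$
In these games a singular strategy could itself act as a hard constraint on the other players. The next definition excludes this.

**Definition 2.** An admissible profile is *regular* if, for every $i$, we have $\int|\alpha^i|^2dt<\infty$ $W$-a.s., and the profile stays admissible when $\alpha^i$ is replaced by $0$. The resulting law is denoted by $P^{-i}$.

For a regular profile, the laws $P$, $P^{-i}$ and $W$ are equivalent. Step 2 also applies to Nash equilibria of unconstrained games. At a regular one with finite costs, (8) therefore gives
$$\frac{dP^{-i}}{dP}\Big|_{\mathcal F_t}=\mathcal E\Big(-\int\alpha^{i\prime}dw\Big)_t=e^{Y^i_t-V_i}.\tag{19}$$

**Theorem 2.** *Consider a minimum-energy game under Assumption 1.*

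*(i) Replace (1b) by normalized fines $c_i=m_i1_{G^c}$, with $m\in\mathbb R^N_+\setminus\{0\}$. There is exactly one regular Nash equilibrium, up to null sets. It is given by (13), with the arc $\gamma(1)=0$, $\gamma(0)=m$. Its violation probability $q$ and its costs are determined by*
$$V_i=\log\big(1+q(e^{m_i}-1)\big),\qquad\varphi(V)=h+(1-h)\varphi(m).\tag{20}$$

*(ii) The regular GNE under (18) are exactly the profiles in (i) with $q=\epsilon$. Their normalized effort costs are $V-\epsilon m$.*

*Proof.* (i) The stated profile is regular by (F4). Its process $Y$ is bounded and ends at $c$. For any admissible deviation $\beta$ with law $Q$, (8) and localization show that the cost equals
$$V_i+\tfrac12\mathbb E_Q\int|\beta-\alpha^i|^2dt.$$
So the profile is an equilibrium.

Conversely, take a regular equilibrium. Its costs are finite, since a player who stops acting pays at most $m_i$. Put $q_t=P(G^c|\mathcal F_t)$ and write $dq=\eta'dw$. Let $M$ and $s$ be as in (9), with $V^0=0$ and $V^1=m$.

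By (19), $e^{Y^i}$ is a $P$-martingale. Hence $e^{Y^i_t}=M_i(q_t)$ and $\alpha^i=-(e^{m_i}-1)\eta/M_i$. It follows that
$$dq=\eta'dy+|\eta|^2\sum_i\frac{e^{m_i}-1}{M_i(q)}\,dt.$$
By Itô's formula, $s(q_t)$ is a bounded $W$-martingale. It ends at $s(1)1_{G^c}$, so
$$s(q_t)=s(1)(1-h_t).\tag{21}$$
This determines $Y$ and the controls. Finally, (20) follows from (21), because $\varphi(V)=1-s(q)/s(\infty)$ and $\varphi(m)=1-s(1)/s(\infty)$.

(ii) Suppose $q=\epsilon$. A deviation satisfying (18) does not raise the expected fine, so by (i) it cannot lower the effort cost.

Conversely, at a regular GNE, (F3) shows that $P$ minimizes $H(Q|P^{-i})$ subject to $Q(G^c)\le\epsilon$. The unique minimizer has density proportional to $e^{-m_i1_{G^c}}$ with respect to $P^{-i}$. Here $m_i\ge0$ and $m_i(\epsilon-P(G^c))=0$. This law also minimizes $H(Q|P^{-i})+m_iQ(G^c)$, so the profile is an equilibrium for the fines $m$. If $m=0$, then $P=W$, which violates (18). Hence $m\ne0$ and $q=\epsilon$. ∎

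Define $\Lambda(v)=2\sum_iv_i-\max v$.

**Corollary 1.** *Assume the setting of Theorem 1(iii).*

*(i) Consider cost vectors of regular GNE under (18). Let first $\epsilon\to0$ and then $\sigma\to0$. Every limit point satisfies $\Lambda(J/\rho)=I$. Unless its nonzero weighted costs $J_i/\rho_i$ are all equal, $tJ\in\mathsf C$ for some $t<1$.*

*(ii) Replace (1b) by fixed fines $C_i=\mu_i1_{G^c}$, with $\mu\in\mathbb R^N_+\setminus\{0\}$. As $\sigma\to0$, the costs of the regular equilibrium converge to*
$$J_i/\rho_i=(\mu_i/\rho_i-K)^+,$$
*where $K\ge0$ is determined by $\Lambda(J/\rho)=\min\{I,\Lambda(\mu/\rho)\}$.*

*Proof.* Let $d_1$ be the largest coordinate of $d$ in (11). We have $1\le1+qd_j\le1+qd_1$. For $q\ge1$ we also have
$$1\le\frac{1+qd_j}{1+d_j}\le\frac{1+qd_1}{1+d_1}.$$
So the denominator of (11) equals $1/d_1$ times a factor in $[\frac1{2N-1},1]$. The numerator equals $e^{-\Lambda(V)}/d_1$ times such a factor. Thus
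$$|\log\varphi(V)+\Lambda(V)|\le\log(2N-1).\tag{22}$$

(i) By (21), $\epsilon\ge(1-h)e^{-2\sum_im_i}$. So $\max m\to\infty$ and $\varphi(m)\to0$ as $\epsilon\to0$. By (12) and (20), $\epsilon e^{m_i}\le e^{V_i}\le1/h$, so $\epsilon m\to0$. The normalized effort costs therefore accumulate only on $\{\varphi=h\}$. Letting $\sigma\to0$ in (22) gives $\Lambda(J/\rho)=I$.

Next, $\varphi\ge e^{-\Gamma}$, (22) and homogeneity give $\Gamma\ge\Lambda$. Suppose equality holds at $v\ne0$. Delete the zero coordinates, let $n$ coordinates remain, and put $a=\nabla\Gamma(v)$. Since $\Lambda$ is affine along $\mathbf 1$, we have $\sum_ia_i=2n-1$. Then (4) gives $\sum_i1/a_i=n^2/(2n-1)$. This is the equality case of the Cauchy–Schwarz inequality. So all $a_i$ are equal, and hence all $v_i$ are equal. In every other case $\Gamma(J/\rho)>I$, as required.

(ii) By (20), $V_i$ differs from $(m_i+\log q)^+$ by at most $\log2$. By (20) and (22), $\Lambda(V)$ differs from $\min\{\log(1/h),\Lambda(m)\}$ by at most a constant depending on $N$. Multiply by $\sigma^2$ and pass to the limit. The limit is unique, because $\Lambda$ is strictly increasing in each coordinate. ∎

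**Remark 4.** The limit in part (ii) has the form of the constrained equal losses rule of bankruptcy theory [26]. The shares depend on the differences of the weighted fines. Rosen's normalized equilibria [1] are instead indexed by ratios of multipliers.

When the fines grow in fixed unequal ratios, their differences diverge, and the players with smaller weights stop contributing. A form of this effect holds for general penalties and state costs.

**Theorem 3.** *Let Assumption 1 hold. Let $\Phi_n\ge0$ be finite measurable functionals that vanish on $G$ and tend to infinity pointwise on $G^c$. Replace (1b) by adding $\pi_i\Phi_n$ to $c_i$, with fixed $\pi_i>0$. Consider any sequence of regular Nash equilibria with laws $P_n$ and bounded costs.*

*Then $P_n(G)\to1$. Let $B^n_i$ be the most that player $i$ could save, in normalized cost and against the same opposing strategies, if her penalty were removed. If $\pi_i<\max\pi$, then $B_i^n\to0$.*

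*Proof.* By (19), $dP_n^{-i}/dP_n=\exp(c_i+\pi_i\Phi_n-V^n_i)$. By (F3) and the Gibbs variational formula, the optimal cost without the penalty is $-\log\mathbb E_{P_n^{-i}}e^{-c_i}\ge0$. Hence
$$0\le B_i^n=\log\mathbb E_{P_n}e^{\pi_i\Phi_n}\le V_i^n .$$
Let $\pi_1=\max\pi$. Then $\mathbb E_{P_n}e^{\pi_1\Phi_n}\le K$ for a constant $K$.

Also $H(P_n|W)\le N\sum_iV_i^n$, so the densities $dP_n/dW$ are uniformly integrable. For each $L$,
$$P_n(G^c)\le Ke^{-\pi_1L}+P_n(G^c\cap\{\Phi_n\le L\}).$$
The last event has $W$-probability tending to zero, so the last term tends to zero. Thus $P_n(G^c)\to0$. For $\pi_i<\pi_1$, Hölder's inequality gives
$$e^{B_i^n}\le1+K^{\pi_i/\pi_1}P_n(G^c)^{1-\pi_i/\pi_1}\to1.\qquad∎$$

**Remark 5.** Theorem 3 assumes that the equilibria exist and have bounded costs. For fines in a minimum-energy game, both properties follow from Theorem 2, since $V_i\le\log(1/h)$. If the largest weight is unique, (20) shows that its holder pays $\log(1/h)$ in the limit and the others pay nothing.

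## V. Numerical illustration

We use a simplified continuous-time version of the microgrid in [10]. Two generators serve a constant load through a storage unit:
$$dx_t=(u^1_t+u^2_t-1.75)\,dt+\sigma\,dw_t,\qquad x_0=3 .$$
The storage must stay above the reserve level $1.5$ on $[0,2]$. Generator $i$ pays $J_i=\frac12\mathbb E\int|u^i_t|^2dt$. By the reflection principle,
$$h=\int_0^\infty\frac{e^{-(z+2)^2/(4\sigma^2)}}{2\sigma\sqrt\pi}\big(1-e^{-3z/(2\sigma^2)}\big)\,dz,$$
so $I=1$.

Put $t=\kappa/\ell_1$ in Step 1. The Pareto frontier of (5) becomes
$$J_1=\frac{(1-t)^3(1+t)}{(1-t+t^2)^2},\qquad J_2=\frac{t^3(2-t)}{(1-t+t^2)^2},\qquad0\le t\le1.$$
The table gives the least equilibrium value of $J_1$ for several values of $J_2$. Its rows correspond to $t=0,\frac14,\frac13,\frac25,\frac12$, and all entries are evaluations of the closed formulas.

| $J_2$ | No noise (Remark 1) | Vanishing noise (Theorem 1) | Limit of chance constraints (Corollary 1) |
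|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 0.041 | 0.634 | 0.799 | 0.917 |
| 0.102 | 0.463 | 0.653 | 0.796 |
| 0.177 | 0.335 | 0.524 | 0.645 |
| 0.333 | 0.179 | 0.333 | 0.333 |

The least total equilibrium cost is $1/2$ without noise, and it tends to $2/3$ as the noise vanishes. The fines $(10,\,9.7)$ select the costs $(0.533,\,0.233)$ in the limit. The fines $(100,\,97)$ have the same ratio, but they select $(1,0)$.

## VI. Conclusion

We determined the small-noise limit of the equilibrium cost set for minimum-energy games with a shared almost-sure constraint, when controls and noise use one channel and strategies have memory. The limit is the explicit set (5). Regular equilibria under chance constraints are described completely by multipliers, and they recover only a hypersurface of that set.

Two questions remain open. With state costs, we proved a lower bound but did not identify the limit set. We also do not know which points of (5) can be reached by strategies that depend only on time and the current state.
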